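# Graded pilot estimators and minimax rates for sparse covariance matrices with incomplete heavy-tailed data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a $p\times p$ covariance matrix of row sparsity $s$ from $n$ samples. Each entry is observed independently with probability $\rho$, and the coordinates have only bounded moments of order $m\in(2,4]$. Put $\alpha=1-2/m$. For $2\le s\le p^{1/2-\varepsilon}$ and $s\log p\le n\rho^2$, we show that the minimax rate under the spectral norm is
$$s\Big(\frac{\log p}{n\rho}\Big)^{\alpha}+s^{\max\{1-\alpha,\;1/2+\alpha\}}\Big(\frac{\log p}{n\rho^2}\Big)^{\alpha},$$
up to a factor $\log(es)$ at the single value $m=8/3$. We also determine the Frobenius rate. Every estimator that treats pairs of variables separately, including thresholded pilot estimators, has root mean square risk at least of order $s(\log p/(n\rho^2))^\alpha$, which can be polynomially larger when $m<4$. For $m=4$, we improve the known rate when $s\log p\gg n\rho^2$ and $\rho$ is small. Our estimator does not need to know $s$.

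**Keywords:** sparse covariance matrix; incomplete data; heavy tails; graded pilot estimator; minimax rate

**Mathematics Subject Classification:** 62H12, 62C20

## 1. Introduction

Consider independent copies $\mathbf X_1,\dots,\mathbf X_n$ of a random vector $\mathbf X=(X_1,\dots,X_p)^T$ with mean $\mu$ and covariance matrix $\Sigma=(\sigma_{uv})$. If the rows of $\Sigma$ are sparse, it can be estimated even when $p$ far exceeds $n$. For light tails, Bickel and Levina [1] analysed thresholding, and Cai and Zhou [2] proved that it is minimax optimal. For heavy tails, Avella-Medina et al. [3] thresholded a *pilot estimator*, that is, an estimator with small maximal entrywise error. They recovered the light-tailed rate under four moments and proved consistency with slightly more than two. Ke et al. [4] survey related methods.

With incomplete data, $X_{iu}$ is seen only if an indicator $S_{iu}$ equals one. Put $n^*_{\min}=\min_{u,v}\sum_iS_{iu}S_{iv}$. For sub-Gaussian data, Cai and Zhang [5] obtained the spectral rate $s\sqrt{\log p/n^*_{\min}}$ over
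$$\mathcal H(s)=\Big\{\Sigma:\ \max_v\sum_u\min\{\sqrt{\sigma_{uu}\sigma_{vv}},\,|\sigma_{uv}|/\lambda\}\le s\Big\},\qquad \lambda=\sqrt{\frac{\log p}{n}}.$$
Park et al. [6] gave entrywise bounds under dependent missingness. Li and Wang [7, Theorems 3.1 and 4.1] reached the rate of [5] under bounded fourth moments and $\min_u\sigma_{uu}\ge\gamma>0$. For matrices of small effective rank, see Lounici [8] and Abdalla [9].

The estimators of [5, 7] are *pairwise*: for fixed tuning constants, their $(u,v)$ entry depends only on the variables $u$ and $v$. One-sided matrix completion (Cao et al. [10], Zhang et al. [11]) pools information across pairs by means of a low-rank model. We show that pooling is also possible without such a model, and that it is needed to estimate a sparse covariance matrix optimally.

**Assumption 1.1** (Moments). *For a known $m\in(2,4]$, $\max_u\mathbb E|X_u|^m\le1$.*

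**Assumption 1.2** (Missing uniformly and completely at random). *The $S_{iu}$ are i.i.d. Bernoulli variables with known mean $\rho\in(0,1]$, independent of the sample.*

Any other known moment bound reduces to Assumption 1.1 by scaling. Remarks 2.1 and 3.1 treat other missingness patterns. Throughout, $p\ge3$ and $\log p\le n$. For a symmetric matrix $\Sigma$, define
$$\operatorname{sp}(\Sigma)=\max_v\sum_u\min\{1,|\sigma_{uv}|/\lambda\}.$$
For an integer $1\le s\le p$, let $\mathcal P_m(s)$ consist of the laws that satisfy Assumption 1.1 and $\operatorname{sp}(\Sigma)\le s$. If $\Sigma\in\mathcal H(s)$ and $\min_u\sigma_{uu}\ge\gamma$ with $\gamma\le1$, then $\operatorname{sp}(\Sigma)\le s/\gamma$. Thus the class of [7] is covered.

Write
$$\alpha=1-\frac2m,\qquad \ell=\log p,\qquad \tau=\frac{\ell}{n\rho},\qquad \eta=\frac{\ell}{n\rho^2}.$$
Let $\Lambda(d)=\log(ed)$ if $m\in\{8/3,4\}$, and $\Lambda(d)=1$ otherwise. Define
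$$\delta(d)=\min\{1,\ \eta^\alpha,\ \Lambda(d)r(d)\},\qquad r(d)=\tau^\alpha+\begin{cases}(\eta/d)^\alpha,&m\le 8/3,\\ (\eta/d)^{1/4}\min\{1,\eta d\}^{\alpha-1/4},&m>8/3.\end{cases}\tag{1.1}$$

We construct an estimator whose spectral error over $\mathcal P_m(s)$ is $O(s\delta(s))$ for every $s$. When $\eta s\le1$ and $m\ne8/3$,
$$s\delta(s)\asymp s\tau^\alpha+s^{\max\{1-\alpha,\;1/2+\alpha\}}\eta^\alpha,\tag{1.2}$$
and we prove a matching lower bound for $2\le s\le p^{1/2-\varepsilon}$. We also show that pairwise estimators cannot beat $s\min\{1,\eta^\alpha\}$. Two cases illustrate the gain.

* For $m=3$, a small fixed spectral error requires of order $(s^3/\rho+s^{5/2}/\rho^2)\log p$ samples. Pairwise estimators need at least of order $(s^3/\rho^2)\log p$.
* For $m=4$ and $\eta\to0$, the bound of [7] is $s\sqrt\eta$. Ours is of order at most
$$\min\big\{s\sqrt\eta,\ \ s^{3/4}\eta^{1/4}+s\sqrt\tau\log(es)\big\}.$$
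With $s=n$, $p=n^3$ and $\rho=n^{-1/4}$, it replaces $n^{3/4}$ by the optimal $n^{5/8}$, up to logarithms.

These are statistical results. Our estimator uses exhaustive search, and we do not claim a polynomial running time.

Section 2 defines graded pilot estimators and constructs one. Sections 3 and 4 give upper bounds in probability and in expectation. Section 5 proves the lower bounds, using a lemma from the Appendix. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices. Constants denoted by $C$ or hidden in $\lesssim$ depend only on $m$, on a confidence exponent $L$, and, in the lower bounds, on $\varepsilon$.

## 2. Graded pilot estimator

For $y\in\mathbb R^p$ and $1\le d\le p$, let $\|y\|_{(d)}$ be the average of the $d$ largest values $|y_u|$. This is a norm, and
$$d\|y\|_{(d)}=\max_{x\in W_d}\langle x,y\rangle,\qquad W_d=\{x:\|x\|_\infty\le1,\ \|x\|_1\le d\}.\tag{2.1}$$
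The maximum is attained at a vector in $\{0,\pm1\}^p$ with exactly $d$ nonzero entries. For a matrix $D$, let $\|D\|_{(d)}$ be the largest such norm of a column.

**Definition 2.1.** *A profile is a function $\psi\ge\lambda$ on $\{1,\dots,p\}$ for which $d^{1/4}\psi(d)$ is nondecreasing. Fix $L>0$. Statistics $\tilde M^{(1)},\dots,\tilde M^{(p)}$ form a graded pilot estimator with profile $\psi$ if there are a constant $C_0$ and a deterministic matrix $M$ such that $M+M^T=\Sigma$ and*
$$\mathbb P\big\{\|\tilde M^{(d)}-M\|_{(d)}\le C_0\psi(d)\ \text{ for all }d\big\}\ge1-O(p^{-L}).\tag{2.2}$$

The function $\delta$ in (1.1) is a profile. Each of the three terms in its minimum has the required monotonicity, and $\delta(d)\ge\min\{1,\tau\}^\alpha\ge\lambda$. Also, $\delta(1)=\min\{1,\eta^\alpha\}$.

A profile can decrease for the following reason. If $X_v$ is strongly correlated with many variables, then those variables are correlated with one another. That structure can be learned from all their pairs, and it confines column $v$ to a set of small metric entropy.

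**Four independent masks.** Let $B\in\{0,1\}^4$ have independent Bernoulli$(\rho/4)$ coordinates, and put $\rho'=\mathbb P(B\ne0)\le\rho$. Independently for each observed cell, with probability $\rho'/\rho$, assign to it a draw of $B$ conditioned on $B\ne0$. Assign zero to all other cells. This produces independent masks $S^1,\dots,S^4\le S$ with i.i.d. Bernoulli$(\rho/4)$ entries. Within this section we write $\rho$ for $\rho/4$, which changes $\delta$ by a bounded factor.

"With high probability" means with probability $1-O(p^{-L'})$, where $L'$ can be any prescribed constant. Hence polynomially many such events may be intersected. We use Bernstein's inequality in the following form. A sum of independent variables, each bounded by $K$ and with total variance at most $V$, lies within $C(\sqrt{Vt\ell}+Kt\ell)$ of its mean with probability at least $1-2p^{-t}$.

The first lemma finds a matrix that dominates a partly observed matrix on sign vectors.

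**Lemma 2.1.** *Let $A\in[-1,1]^{n\times p}$ be deterministic, with squared column norms at most $na$. From $a$ and the entries revealed by $S^1,S^2$, one can construct $\hat A\in\mathbb R^{n\times p}$ with squared column norms at most $na$ such that, with high probability,*
$$\|Aw\|_2^2\le3\|\hat Aw\|_2^2+Cn\,e(\|w\|_1)\quad\text{for all }w\in\{0,\pm1\}^p,\tag{2.3}$$
*where $e(k)=k^{3/2}\sqrt{a\eta}+k\eta+k^2\tau$.*

*Proof.* Fix $w$ with $k\ge1$ nonzero entries, and put $z=Aw$. Partition the support of $w$ into $h\le1+2k\rho$ groups $J$ of size at most $1/\rho$. Let $\kappa_J=1-(1-\rho)^{|J|}\ge|J|\rho/2$.

Define $Y_{iJ}$ as $|J|/\kappa_J$ times the average of $w_uA_{iu}$ over those $u\in J$ with $S^1_{iu}=1$. An empty average is zero. By symmetry and Jensen's inequality,
$$\mathbb EY_{iJ}=\sum_{u\in J}w_uA_{iu},\qquad |Y_{iJ}|\le\frac2\rho,\qquad \mathbb EY_{iJ}^2\le\frac2\rho\sum_{u\in J}A_{iu}^2 .$$
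Write $Y_i=\sum_JY_{iJ}=z_i+\xi_i$, and define $Y_i'=z_i+\xi_i'$ in the same way from $S^2$. Set
$$\nu=\frac{4h}{\rho^2},\qquad V_i=\frac2\rho\sum_{u:w_u\ne0}A_{iu}^2 .$$

Let $g_J\ge1$ be the moment generating function of $Y_{iJ}-\mathbb EY_{iJ}$. Hoeffding's lemma gives $\prod_Jg_J(t)\le e^{\nu t^2/2}$. Taylor's formula gives $g_J(t)-1\le\frac12t^2\mathbb EY_{iJ}^2\,e^{2|t|\sqrt\nu}$. Since $\prod_Jg_J-1\le\sum_J(g_J-1)\prod_{J'}g_{J'}$, we obtain
$$\mathbb Ee^{t\xi_i}-1\le\tfrac12t^2V_i\exp\big(2|t|\sqrt\nu+\nu t^2/2\big)\qquad(t\in\mathbb R).\tag{2.4}$$
Take $t=G/(2\sqrt\nu)$, where $G$ is an independent standard Gaussian variable, and integrate. This gives $\mathbb Ee^{\xi_i^2/(8\nu)}-1\le CV_i/\nu$.

Now let $|t|\le1/(4\nu)$ and $y=\xi_i'/\sqrt\nu$. Applying (2.4) conditionally on $\xi_i'$ yields
$$\mathbb Ee^{t\xi_i\xi_i'}-1\le\tfrac12t^2V_i\nu\,\mathbb E\big[y^2e^{|y|/2+y^2/32}\big]\le Ct^2V_i\nu\,\mathbb E\big[e^{y^2/8}-1\big]\le Ct^2V_i^2 .$$
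In addition, $\sum_iz_i(\xi_i+\xi_i')$ is sub-Gaussian with variance proxy $2\nu\|z\|_2^2$. Chernoff bounds therefore show that $Q(w)=\sum_iY_iY_i'$ satisfies
$$\big|Q(w)-\|z\|_2^2\big|\le C\Big(\|z\|_2\sqrt{\nu x}+\Big(x\sum_iV_i^2\Big)^{1/2}+\nu x\Big)$$
with probability at least $1-4e^{-x}$.

Take $x=(L'+2)k\ell$. We have $\sum_iV_i^2\le4k^2na/\rho^2$ and $\nu x\lesssim n(k\eta+k^2\tau)$. There are at most $(2p)^k$ choices of $w$ for each $k$. Hence, with high probability,
$$\big|Q(w)-\|Aw\|_2^2\big|\le\tfrac12\|Aw\|_2^2+C'n\,e(\|w\|_1)\quad\text{for all }w.\tag{2.5}$$

Choose $\hat A$ with the required column norms and with $Q(w)\le\frac32\|\hat Aw\|_2^2+C'n\,e(\|w\|_1)$ for all $w$. If there is no such matrix, put $\hat A=0$. On the event (2.5), the matrix $A$ is itself admissible, and $\|Aw\|_2^2\le2Q(w)+2C'n\,e(\|w\|_1)$. This proves (2.3). □

The next lemma treats bounded data. Its proof uses three known tools. One is Maurey's sparsification, as in the transfer principle of Oliveira [12]. Another is the minimum distance method of Yatracos [13]. The third is the dual Sudakov inequality [14]: for a seminorm $\|\cdot\|$ on $\mathbb R^n$, the Euclidean unit ball has a $\beta$-net of cardinality at most $\exp\{C(\mathbb E\|G\|)^2/\beta^2\}$, where $G\sim N(0,I_n)$.

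**Lemma 2.2.** *Let $A,Z\in[-1,1]^{n\times p}$ be deterministic. Suppose that each column of $A$ has at most $na$ nonzero entries and each column of $Z$ at most $nb$, where $\tau\le b\le a$ are known. For each $d$, there is an estimator $\hat B$, based on the entries revealed by the four masks, such that with high probability*
$$\|\hat B-A^TZ/n\|_{(d)}\lesssim\beta:=\sqrt b\,\big\{(a\eta/d)^{1/4}+\sqrt\tau\big\}.$$

*Proof.* It suffices to estimate one column $y=A^TZ_v/n$, where $Z_v$ is column $v$ of $Z$. Since $\|y\|_\infty\le b$, the zero estimator works when $\beta\ge b$. Assume that $\beta<b$. Then $\eta/d<b^2/a\le a$.

Put
$$\bar y_u=\frac1{n\rho}\sum_iS^4_{iv}A_{iu}Z_{iv},\qquad \tilde y_u=\frac1{n\rho^2}\sum_iS^3_{iu}S^4_{iv}A_{iu}Z_{iv}.$$
The vector $\tilde y$ is observable. Since $b\ge\tau$, Bernstein's inequality gives, with high probability,
$$\|\bar y-y\|_\infty\lesssim\sqrt{b\tau}\le\beta,\qquad\sum_iS^4_{iv}Z_{iv}^2\lesssim n\rho b.\tag{2.6}$$
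Condition on $S^1,S^2$, and on an $S^4$ satisfying (2.6). For a fixed $w\in\{0,\pm1\}^p$ with $k$ nonzero entries, Bernstein's inequality for $S^3$ gives
$$\frac{|\langle w,\tilde y-\bar y\rangle|}{k}\lesssim\sqrt{\frac{b\eta t}{k}}+\frac{\eta t}{k}\quad\text{with probability at least }1-2p^{-t}.\tag{2.7}$$

If $a>\eta d$, then $\sqrt{b\eta}\le\beta<b$, so also $\eta\le\beta$. In this case, (2.6) and (2.7) with $k=1$ show that $\tilde y$ is accurate enough. We may therefore assume that $a\le\eta d$. Then both $a/d$ and $\eta/d$ are at most $\sqrt{a\eta/d}$, whence
$$da+e(d)\lesssim d^2\beta^2/b.\tag{2.8}$$

*Locating the column.* Take $\hat A$ from Lemma 2.1 and assume (2.3). For $x\in W_d$, draw $w\in\{0,\pm1\}^p$ with independent coordinates such that $\mathbb Ew=x$ and $\mathbb P(w_u\ne0)=|x_u|$. Then
$$\mathbb E\|w\|_1^2\le2d^2,\qquad\mathbb E\|\hat Aw\|_2^2\le\|\hat Ax\|_2^2+dna.$$
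Average (2.3) over $w$ and use (2.8). This gives $\|Ax\|_2^2\le3\|\hat Ax\|_2^2+Cnd^2\beta^2/b$. By the Cauchy–Schwarz inequality,
$$\langle x,y\rangle\le\sqrt{b/n}\,\|Ax\|_2\le\sqrt{3b/n}\,\|\hat Ax\|_2+Cd\beta .$$
Let $\mathcal E=\{\hat A^T\zeta:\|\zeta\|_2\le\sqrt{3b/n}\}$. By (2.1) and the minimax theorem,
$$d\min_{f\in\mathcal E}\|y-f\|_{(d)}=\max_{x\in W_d}\big\{\langle x,y\rangle-\sqrt{3b/n}\,\|\hat Ax\|_2\big\}\le Cd\beta .$$
We have $\mathbb E\|\hat A^TG\|_\infty\lesssim\sqrt{na\ell}$. The dual Sudakov inequality thus provides a $\beta$-net $\mathcal N$ of $\mathcal E$, in the supremum norm, with $\log|\mathcal N|\lesssim ab\ell/\beta^2$. It depends only on $\hat A$ and known parameters. Some $f^*\in\mathcal N$ satisfies $\|y-f^*\|_{(d)}\lesssim\beta$.

*Selecting a point of the net.* For each pair $f,f'\in\mathcal N$, choose a sign vector with $d$ nonzero entries that attains (2.1) for $f-f'$. Let $\mathcal W$ be the set of these vectors. Let $\hat f$ minimize
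$$T(f)=d^{-1}\max_{w\in\mathcal W}|\langle w,\tilde y-f\rangle|$$
over $\mathcal N$.

Note that $ab/\beta^2\ge1$ and $|\mathcal W|\le|\mathcal N|^2$. Apply (2.7) with $k=d$ and $t=Cab/\beta^2$, for a large enough $C$. Since $ab^2\eta/d\le\beta^4$, we get, with high probability,
$$\max_{w\in\mathcal W}\frac{|\langle w,\tilde y-\bar y\rangle|}{d}\lesssim\sqrt{\frac{ab^2\eta}{d\beta^2}}+\frac{ab\eta}{d\beta^2}\le\beta+\frac{\beta^2}{b}\le2\beta .$$
Together with (2.6), this gives $T(f^*)\lesssim\beta$. By the choice of $\mathcal W$,
$$\|\hat f-f^*\|_{(d)}\le T(\hat f)+T(f^*)\le2T(f^*).$$
Hence $\|\hat f-y\|_{(d)}\lesssim\beta$. □

We now pass to heavy tails. Each product $X_uX_v$ is assigned to the column of the variable with the larger magnitude. This is why Definition 2.1 allows a nonsymmetric $M$.

**Theorem 2.1.** *Under Assumptions 1.1 and 1.2, for every $L>0$ there is a graded pilot estimator with the profile $\delta$ of (1.1). Its constants depend only on $m$ and $L$. It also satisfies*
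$$\mathbb E\|\tilde M^{(1)}-M\|_{(1)}^4\lesssim p^2\delta(1)^4.\tag{2.9}$$

*Proof.* Let $I_0=[-1,1]$ and $I_j=\{x:2^{(j-1)/m}<|x|\le2^{j/m}\}$ for $j\ge1$. Put $\phi_j(x)=2^{-j/m}x\mathbf 1\{x\in I_j\}$. Then $|\phi_j|\le1$ and $\mathbb P(X_u\in I_j)\le2^{1-j}$. Define
$$f(x,y)=\sum_{0\le j\le k}c_{jk}2^{(j+k)/m}\phi_j(x)\phi_k(y),\qquad c_{jk}=\begin{cases}1,&j<k,\\1/2,&j=k.\end{cases}\tag{2.10}$$
We have $f(x,y)+f(y,x)=xy$ and $|f(x,y)|\le|xy|$. Set $F_{uv}=\mathbb Ef(X_u,X_v)$ and $M=F-\mu\mu^T/2$, so that $M+M^T=\Sigma$.

*Step 1: entrywise estimates.* If $|g(x,y)|\le\min\{|xy|,T\}$, then $\mathbb Eg(X_u,X_v)^2\le T^{2-m/2}$. Therefore, for every $t\ge1$,
$$\Big|\frac1{n\rho^2}\sum_iS^3_{iu}S^4_{iv}g(X_{iu},X_{iv})-\mathbb Eg(X_u,X_v)\Big|\le Ct\big(\sqrt{\eta T^{2-m/2}}+\eta T\big)\tag{2.11}$$
with probability at least $1-2p^{-t}$.

Take $g=f\mathbf 1\{|f|\le T\}$ with $T=\eta^{-2/m}$. The truncation bias is at most $T^{1-m/2}=\eta^\alpha$. After projection onto $[-1,1]$, we obtain $\check F_{uv}$ with error at most $Ct\delta(1)$, with the same probability.

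Likewise, let $\check\mu_u$ be the projection onto $[-1,1]$ of
$$\frac1{n\rho}\sum_iS^3_{iu}X_{iu}\mathbf 1\{|X_{iu}|\le\tau^{-1/2}\}.$$
With probability at least $1-2p^{-t}$, its error is at most $Ct\min\{1,\sqrt\tau\}\le Ct\min_d\delta(d)$.

Whenever $\delta(d)=\delta(1)$, set $\tilde M^{(d)}=\check F-\check\mu\check\mu^T/2$. Integrating the tail bounds and summing over the entries proves (2.9).

For each remaining $d$, we have $\delta(d)=\Lambda(d)r(d)<\min\{1,\eta^\alpha\}$. This implies $\eta/d\le1$, and hence $(\eta/d)^\alpha\le r(d)$. If $m=4$, it also implies $\eta d>1$. It suffices to estimate $F$ within $C\Lambda(d)r(d)$ in $\|\cdot\|_{(d)}$ and then subtract $\check\mu\check\mu^T/2$.

*Step 2: the extreme levels.* Put $b_*=\max\{\tau,\eta/d\}$ and
$$\mathcal K=\{k\ge0:\ b_*\le2^{-k}\le\eta d\},\qquad|\mathcal K|\le1+2\log_2d.$$

Terms of (2.10) with $2^{-k}>\eta d$ exist only if $\eta d<1$. Their sum is bounded by both $|xy|$ and $(\eta d)^{-2/m}$. By (2.11), its expectation can be estimated entrywise within $C\eta^\alpha d^{\alpha-1/2}\le Cr(d)$.

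The expectation of the term $(j,k)$ has absolute value at most $2^{(j+k)/m+1-k}$. Estimating all terms with $2^{-k}<b_*$ by zero therefore costs at most
$$C\sum_{2^{-k}<b_*}2^{-k\alpha}\lesssim b_*^\alpha\le r(d).$$
We also estimate by zero the terms with $k\in\mathcal K$ and $j<k-4\log_2d$. This costs at most $C(\eta d)^\alpha/d\le C(\eta/d)^\alpha$.

*Step 3: the middle levels.* There remain $O(\log^2(ed))$ pairs $(j,k)$. For each, put $A=(\phi_j(X_{iu}))$ and $Z=(\phi_k(X_{iu}))$. Since $2^{-j}\ge2^{-k}\ge\tau\ge\ell/n$, Bernstein's inequality gives two facts with high probability:

* the hypotheses of Lemma 2.2 hold with $a=C2^{-j}$ and $b=C2^{-k}$;
* $A^TZ/n$ is entrywise within $C\sqrt{b\tau}$ of its expectation.

Apply Lemma 2.2 conditionally on the sample, and add the estimates with the weights in (2.10). The total error in $\|\cdot\|_{(d)}$ is at most a constant times
$$\sum_{k\in\mathcal K}\sum_{j\le k}2^{(j+k)/m-k/2}\big\{2^{-j/4}(\eta/d)^{1/4}+\sqrt\tau\big\}.\tag{2.12}$$

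If $m<4$, the sums over $j$ are geometric, and (2.12) is of order at most
$$(\eta/d)^{1/4}\sum_{k\in\mathcal K}2^{-k(\alpha-1/4)}+\sqrt\tau\sum_{k\in\mathcal K}2^{-k(\alpha-1/2)}.$$
The second term is $O(\tau^\alpha)$. The sum in the first term is of order at most
$$(\eta/d)^{\alpha-1/4}\ \text{ if }\alpha<\tfrac14,\qquad\log(ed)\ \text{ if }\alpha=\tfrac14,\qquad\min\{1,\eta d\}^{\alpha-1/4}\ \text{ if }\alpha>\tfrac14 .$$

If $m=4$, then (2.12) is of order at most
$$(\eta/d)^{1/4}\sum_{k\ge0}(k+1)2^{-k/4}+\sqrt\tau\,|\mathcal K|,$$
and we know that $\eta d>1$. In every case, (2.12) is $O(\Lambda(d)r(d))$. A union bound over $d$ completes the proof. □

**Remark 2.1.** *Condition on an arbitrary missingness pattern that is independent of the sample. Half of a generalized pilot estimator in the sense of [7] is then a graded pilot estimator, with $M=\Sigma/2$ and the constant profile $\sqrt{\ell/n^*_{\min}}$. More generally, Step 1 applied to the available rows for each pair gives the constant profile $\min\{1,\ell/n^*_{\min}\}^\alpha$. Assumption 1.2 is used only to make the profile decrease.*

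## 3. Convergence rates in probability

Given a graded pilot estimator with profile $\psi$, form the compact set
$$\mathcal C=\{N\in\mathbb R^{p\times p}:\ \|N-\tilde M^{(d)}\|_{(d)}\le C_0\psi(d)\text{ for all }d\}.$$
Define, by a measurable selection,
$$\hat M\in\operatorname*{arg\,min}_{N\in\mathcal C}\operatorname{sp}(N+N^T),\qquad\hat\Sigma=\hat M+\hat M^T.\tag{3.1}$$
If $\mathcal C$ is empty, take $\hat M=\tilde M^{(1)}$. This definition does not involve $s$.

**Lemma 3.1.** *Suppose that each row of $D$ has at most $k$ nonzero entries and each column has Euclidean norm at most $R$. Then $\|D\|_2\le\sqrt kR$.*

*Proof.* By the Cauchy–Schwarz inequality,
$$\|D^Tx\|_2^2\le R^2\sum_v\sum_{u:D_{uv}\ne0}x_u^2\le kR^2\|x\|_2^2.\qquad\square$$

**Theorem 3.1.** *Let $\hat\Sigma$ be built from a graded pilot estimator with profile $\psi$, and let $\operatorname{sp}(\Sigma)\le s$. With probability $1-O(p^{-L})$,*
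$$\text{(i)}\ \ \|\hat\Sigma-\Sigma\|_2\lesssim s\,\psi(s);\qquad\text{(ii)}\ \ p^{-1/2}\|\hat\Sigma-\Sigma\|_F\lesssim\sqrt s\,\psi(s).$$
*In particular, under Assumption 1.2, these bounds hold with $\psi=\delta$, uniformly over $\mathcal P_m(s)$.*

*Proof.* On the event in (2.2), $M\in\mathcal C$. Hence $\operatorname{sp}(\hat\Sigma)\le s$, and $D=\hat M-M$ satisfies $\|D\|_{(d)}\le2C_0\psi(d)$ for all $d$. The symmetric set
$$\Omega=\{(u,v):\max(|\sigma_{uv}|,|\hat\sigma_{uv}|)>\lambda\}$$
has at most $2s$ elements in each row.

Outside $\Omega$, the entries of $\hat\Sigma-\Sigma$ are at most $2\lambda$ in absolute value, and their absolute row sums are at most $2s\lambda$. This part has spectral norm at most $2s\lambda$ and squared Frobenius norm at most $4ps\lambda^2$. Since $\lambda\le\psi(s)$, it obeys both claimed bounds.

On $\Omega$, the error is $D_\Omega+D_\Omega^T$, where $D_\Omega$ is the restriction of $D$. For $d\le s$, the $d$-th largest absolute entry of any column of $D$ is at most $2C_0\psi(d)\le2C_0(s/d)^{1/4}\psi(s)$. Each column of $D_\Omega$ therefore has squared norm at most
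$$2\sum_{d=1}^s4C_0^2(s/d)^{1/2}\psi(s)^2\le16C_0^2\,s\,\psi(s)^2.$$
Summing over the columns gives (ii), and Lemma 3.1 gives (i). The last assertion follows from Theorem 2.1. □

**Remark 3.1.** *Exact knowledge of the observation probabilities is unnecessary. Suppose that the $S_{iu}$ are independent with unknown means $\rho_u\ge2\rho$. For each $u$, draw $K_u\sim\mathrm{Bin}(n,\rho)$ and keep $K_u$ uniformly chosen observed entries of column $u$, or all of them if there are fewer. The result can be coupled to agree with a mask satisfying Assumption 1.2 unless some $K_u$ exceeds $\sum_iS_{iu}$. By Chernoff's bound, this adds at most $2pe^{-cn\rho}$ to the failure probability.*

**Remark 3.2.** *With the profiles of Remark 2.1, Theorem 3.1 recovers the rates of [7, Theorem 3.1] for arbitrary patterns and extends them to $2<m<4$.*

## 4. Convergence rates in expectation

The expectation bounds of [7] assume that $p\ge(n^*_{\min})^\xi$ and that the pilot has bounded mean square error. The next theorem needs neither assumption.

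**Theorem 4.1.** *Let Assumption 1.2 hold, and let $\hat\Sigma$ be given by (3.1), using the pilot of Theorem 2.1 with $L=6$. For every $1\le s\le p$,*
$$\text{(i)}\ \sup_{\mathcal P_m(s)}\mathbb E\|\hat\Sigma-\Sigma\|_2^2\lesssim s^2\delta(s)^2;\qquad\text{(ii)}\ \sup_{\mathcal P_m(s)}\frac1p\mathbb E\|\hat\Sigma-\Sigma\|_F^2\lesssim s\,\delta(s)^2.$$

*Proof.* The proof of Theorem 3.1 controls the loss on the event $E$ in (2.2). Whether or not $E$ occurs,
$$\|\hat\Sigma-\Sigma\|_2\le\|\hat\Sigma-\Sigma\|_F\le2p\big(\|\tilde M^{(1)}-M\|_{(1)}+C_0\delta(1)\big).$$
By (2.9) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\|\hat\Sigma-\Sigma\|_F^2\mathbf 1_{E^c}\big]\lesssim p^3\delta(1)^2\,\mathbb P(E^c)^{1/2}\lesssim\delta(1)^2\le\sqrt s\,\delta(s)^2.$$
Both assertions follow. □

## 5. Minimax lower bounds

In this section Assumption 1.2 holds, $\varepsilon\in(0,1/2)$ is fixed, $p$ exceeds a constant depending on $\varepsilon$, and
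$$2\le s\le p^{1/2-\varepsilon}.$$

All the laws we use have the following form. Let $\zeta,\zeta'$ have standard Gaussian or symmetric $\pm1$ coordinates, with covariance matrices $K$ and $I$ respectively. For $0<\pi\le1/2$, put
$$\mathbf X=\begin{cases}\frac12\pi^{-1/m}\zeta&\text{with probability }\pi,\\ \frac12\zeta'&\text{with probability }1-\pi,\end{cases}\qquad\text{so that}\qquad\Sigma=\tfrac14\{\pi^\alpha K+(1-\pi)I\}.\tag{5.1}$$
Call a row of the sample *rare* if it is of the first kind.

We have $\mathbb E|X_u|^m\le2(3^{1/4}/2)^m\le1$, $\Sigma\succ0$ and $\frac14\le\sigma_{uu}\le\frac12$. Our matrices $K$ will have at most $s$ nonzero entries per row. Hence the lower bounds also hold over $\mathcal H(s)$ with variances bounded below.

**Theorem 5.1.** *Let $\underline\delta(s)=\min\{1,\tau+\eta/s\}^\alpha+s^{-1/2}\min\{1,\eta s\}^\alpha$. Every estimator $\bar\Sigma$, randomized or not, satisfies*
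$$\sup_{\mathcal P_m(s)}\mathbb E\|\bar\Sigma-\Sigma\|_2\gtrsim s\,\underline\delta(s),\qquad\sup_{\mathcal P_m(s)}p^{-1/2}\,\mathbb E\|\bar\Sigma-\Sigma\|_F\gtrsim\sqrt s\,\underline\delta(s).$$

*Proof.* We use one finite family for each term of $\underline\delta$. We may reveal which rows are rare. We may also assume that $\bar\Sigma$ takes values in the family, since replacing it by the nearest member at most doubles the loss.

*Step 1: hidden blocks.* Put $g=\lfloor s/2\rfloor$, $N=\lfloor p/(2g)\rfloor$ and
$$\pi=10^{-2}\min\{1,\max(\tau,\eta/s)\}.$$
Form $2g$ layers of $N$ coordinates each. Label each of the first $g$ layers by $1,\dots,N$ in order. Label the other $g$ layers by independent uniform permutations, collectively denoted by $z$. Give each leftover coordinate a label of its own.

In (5.1), let $\zeta$ assign an independent sign to each label, and let $\zeta'$ have independent signs. Then $K_z$ is the indicator matrix of equal labels.

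Suppose that $z$ and $z'$ differ in more than $gN/2$ coordinates. Comparison with the first $g$ layers gives $\|K_z-K_{z'}\|_F^2\ge g^2N/2$. The difference has rank at most $2N$, and $gN\ge p/4$. Therefore
$$\|K_z-K_{z'}\|_2\ge g/2,\qquad p^{-1}\|K_z-K_{z'}\|_F^2\ge g/8.\tag{5.2}$$
A uniform permutation takes prescribed values at $k$ given points with probability at most $(N-k)!/N!\le(e/N)^k$. Thus the prior probability of agreeing with a fixed labelling in at least $gN/2$ of the permuted coordinates is at most $(4e/N)^{gN/2}$.

Compare the data law with the one in which all labels are distinct. In a rare row, a label observed $t$ times contributes $(t-1)_+\log2$ to the Kullback–Leibler divergence. For $t\sim\mathrm{Bin}(2g,\rho)$,
$$\mathbb E(t-1)_+\le\min\Big\{\mathbb Et,\ \mathbb E\binom t2\Big\}\le2g\rho\min\{1,s\rho\}.$$
The mutual information between $z$ and the data is consequently at most
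$$2gNn\pi\rho\min\{1,s\rho\}\le gN\ell/50.$$
By the small-ball form of Fano's inequality, the probability of recovering at least half of the permuted labels is at most
$$\frac{gN\ell/50+\log2}{(gN/2)\log(N/(4e))}\le\frac12,$$
where we used $N\ge\lfloor\sqrt p\rfloor$. Together with (5.2), this gives the first term of $\underline\delta$ for both losses. It also gives the second term when $s\le400$, since $s$ is then bounded.

*Step 2: a hidden random graph.* Let $s>400$ and $q=\lfloor(s-1)/10\rfloor\ge40$. We adapt the row-by-row mixture argument of Cai and Zhou [2]. Random sparse submatrices also serve as a prior in Cai and Wu [15]. Diagonal dominance, which is used in [2], would limit the correlations to order $1/s$. We need order $1/\sqrt s$, and obtain it from a bound on the least eigenvalue of a random graph.

Let $\Gamma$ be an Erdős–Rényi graph on $p$ vertices with edge probability $q/p$. Delete all edges at vertices of degree greater than $10q$, and let $A$ be the resulting adjacency matrix.

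We use the following case of Le, Levina and Vershynin [16, Theorem 2.1], which builds on Feige and Ofek [17]. With probability at least $1-1/p$, deleting the edges at any set of at most $10p/q$ vertices leaves an adjacency matrix within $C(\sqrt q+\sqrt{d'})$ of the expected adjacency matrix of $\Gamma$ in spectral norm. Here $d'$ is the largest remaining degree.

By Chebyshev's inequality, a given degree is at least $10q$ with probability at most $1/(81q)$. The expected adjacency matrix is $\succeq-I$. Markov's inequality and the cited theorem thus give an absolute constant $C_1\ge4$ with
$$\mathbb P\{A\succeq-C_1\sqrt q\,I\}\ge0.9.\tag{5.3}$$

Let $\gamma_1,\dots,\gamma_p$ be independent fair bits. Put
$$\theta=\frac1{4C_1\sqrt q},\qquad\pi=\varepsilon\min\{1,q\eta\}.$$
Set $K=I+\theta(\gamma_u\gamma_vA_{uv})_{u,v}$ if $A\succeq-2C_1\sqrt q\,I$, and $K=I$ otherwise. In both cases $K\succeq I/2$. Use (5.1) with Gaussian vectors $\zeta,\zeta'$.

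Let $t_v=\theta^{-1}\sum_{u\ne v}K_{uv}$. We claim that, under this prior, every estimator $\bar t_v$ satisfies
$$\mathbb E|\bar t_v-t_v|\gtrsim q.\tag{5.4}$$
Granting this, $\Delta=\bar\Sigma-\Sigma$ satisfies $p^{-1}\mathbb E\|\Delta\mathbf 1\|_1\gtrsim\pi^\alpha\theta q\gtrsim\pi^\alpha\sqrt s$. Since $\Delta$ has at most $2s$ nonzero entries per row,
$$p^{-1}\|\Delta\mathbf 1\|_1\le\min\{\|\Delta\|_2,\ \sqrt{2s/p}\,\|\Delta\|_F\}.$$
This gives the second term of $\underline\delta$ for both losses.

*Step 3: reduction of (5.4) to a test.* Fix $v$, and let $H$ be the set of vertices of degree at least $10q$ in $\Gamma-v$. Condition on $\Gamma-v$, on the edges between $v$ and $H$, and on $(\gamma_u)_{u\ne v}$. These determine the principal submatrix $A_{-v}$, because vertices outside $H\cup\{v\}$ have degree at most $10q$ in $\Gamma$.

With probability at least $1/2$, all of the following hold:

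* $A_{-v}\succeq-C_1\sqrt q\,I$;
* $v$ has no neighbour in $H$;
* at least $p/4$ vertices $u\notin H\cup\{v\}$ have $\gamma_u=1$.

Indeed, the first is covered by (5.3). Since $\mathbb E|H|\le p/(81q)$, the second fails with probability at most $1/81$. The third fails with probability at most $0.1$ for large $p$, by Markov's and Hoeffding's inequalities.

Fix such a conditioning. Row $v$ of $A$ has norm at most $\sqrt{10q}\le C_1\sqrt q$, so $A\succeq-2C_1\sqrt q\,I$ always holds.

Let $a$ be the indicator vector of the neighbours $u$ of $v$ in $\Gamma$ that have $\gamma_u=1$. Its coordinates are independent, with means at most $q/p$. By Chebyshev's inequality, the event
$$E=\{\deg_\Gamma v\le10q,\ \|a\|_1\ge q/8\}$$
has conditional probability at least $1/2$. It is independent of $\gamma_v$. On $E$, the off-diagonal part of row $v$ of $K$ is $\theta\gamma_va$, and $t_v=\gamma_v\|a\|_1$.

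Let $P_j$ be the law of the data given $E$ and $\gamma_v=j$. The law $P_0$ does not depend on $a$. We have the general inequality
$$\int\min(dP_0,dP_1)\ge\frac12\Big(\int\frac{dP_1^2}{dP_0}\Big)^{-1}.$$
So (5.4) follows by testing $t_v=0$ against $t_v\ge q/8$, once we show that $\int dP_1^2/dP_0\le C$.

*Step 4: the second moment.* Let $a,a'$ be two possible values on $E$. Only rare rows in which $v$ is observed contribute to the likelihood ratio. In such a row, let $O$ be the set of other observed coordinates. Let $R_O$ be $(K_{O\times O})^{-1}$, padded with zeros. Then $0\preceq R_O\preceq2\operatorname{diag}(\mathbf 1_O)$.

Put $r_O=\theta^2a^TR_Oa'$. Since $\theta^2q\le1/256$, we have $|r_O|\le1/2$. For symmetric $D,D'$ of spectral norm less than one, Gaussian integration gives
$$\int\frac{dN(0,I+D)\,dN(0,I+D')}{dN(0,I)}=\det(I-DD')^{-1/2}.$$
After whitening under $P_0$, the two perturbations are $D=e_vh^T+he_v^T$ and $D'=e_vh'^T+h'e_v^T$. Here $h,h'$ are orthogonal to $e_v$, have norm less than one, and satisfy $\langle h,h'\rangle=r_O$. The integral is therefore $(1-r_O)^{-1}\le1+r_O+2r_O^2$.

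Over all $n$ rows, the $P_0$-expectation of the product of the two likelihood ratios is at most
$$\exp\{n\pi\rho\,\mathbb E_O(r_O+2r_O^2)\}=\exp\{\omega\,a^TQa'+\omega\,a^TQ'a\},$$
where
$$\omega=2n\pi\rho^2\theta^2\le\frac{\varepsilon\ell}{128},\qquad Q=\frac{\mathbb E_OR_O}{2\rho},\qquad Q'=\frac{\theta^2}{\rho}\mathbb E_O[R_Oa'a'^TR_O].$$
We have $\|Q\|_2\le1$ and $Q'\succeq0$. When $\|a'\|_1\le10q$, we also have $\operatorname{tr}Q'\le4\theta^2\|a'\|_1\le1$.

Now take $a,a'$ independent. Removing their conditioning on $E$ costs a factor of at most four, so
$$\int\frac{dP_1^2}{dP_0}\le4\,\mathbb E\big[\mathbf 1\{\|a'\|_1\le10q\}\exp(\omega\,a^TQa'+\omega\,a^TQ'a)\big].$$
Apply the Cauchy–Schwarz inequality. The factor containing $2\omega\,a^TQa'$ is bounded by Lemma A.1(ii). For the other factor, condition on $a'$ and apply Jensen's inequality to the spectral decomposition of $Q'$. This bounds it by $\sup_{\|y\|_2=1}\mathbb E\exp(2\omega\langle y,a\rangle^2)$, which is at most $2\sqrt2$ by Lemma A.1(i). □

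**Corollary 5.1.** *The minimax risks over $\mathcal P_m(s)$ for the losses $\|\cdot\|_2$ and $p^{-1/2}\|\cdot\|_F$ are of order $s\delta(s)$ and $\sqrt s\,\delta(s)$, respectively, in each of these cases:*

*(i) $2<m<8/3$;*

*(ii) $8/3<m\le4$ and $s\log p\le n\rho^2$;*

*(iii) $8/3<m<4$ and $s\log p\ge n$.*

*The same holds up to a factor $\log(es)$ if $m=8/3$, or if $m=4$ and $s\log p\ge n$.*

*Proof.* Compare Theorems 4.1 and 5.1. For $m\le8/3$, the inequality $\delta(s)\lesssim\Lambda(s)\underline\delta(s)$ is immediate.

In case (ii), $r(s)=\tau^\alpha+s^{-1/2}(\eta s)^\alpha\le\underline\delta(s)$. At $m=4$, no logarithm is lost, because $\delta(s)=\sqrt\eta\le\underline\delta(s)$.

Finally, $s\log p\ge n$ implies $\eta/s\le\tau^2$. Hence $\delta(s)\lesssim\Lambda(s)\min\{1,\tau\}^\alpha$. □

The last result shows that a sharper analysis of the earlier estimators could not give these rates.

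**Theorem 5.2.** *Suppose that, for all $u\ne v$, the entry $\bar\sigma_{uv}$ of $\bar\Sigma$ depends only on the observed values and indicators in columns $u$ and $v$. Then*
$$R:=\sup_{\mathcal P_m(s)}\big(\mathbb E\|\bar\Sigma-\Sigma\|_2^2\big)^{1/2}\gtrsim s\min\{1,\eta^\alpha\}.$$

*Proof.* Use (5.1) with signs and $\pi=\min\{1/2,\varepsilon\eta\}$. Under $P_0$, all signs are independent. For a set $J$ of size $s$, let $P_J$ differ only in that the coordinates of $\zeta$ in $J$ coincide. Under $P_J$, $\sigma_{uv}=\pi^\alpha/4$ for distinct $u,v\in J$.

Restricted to two such columns, the likelihood ratio of $P_J$ to $P_0$ has second moment $(1+\pi\rho^2)^n\le p^\varepsilon$. Hence
$$|\mathbb E_J\bar\sigma_{uv}|\le p^{\varepsilon/2}(\mathbb E_0\bar\sigma_{uv}^2)^{1/2}.$$
The off-diagonal entries of an $s\times s$ matrix have a sum of absolute value at most $2s$ times its spectral norm. Therefore
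$$\frac{s(s-1)\pi^\alpha}{4}\le2sR+p^{\varepsilon/2}\sum_{u,v\in J,\ u\ne v}(\mathbb E_0\bar\sigma_{uv}^2)^{1/2}.$$
Under $P_0$ the covariance matrix is diagonal, so $\sum_{u\ne v}\mathbb E_0\bar\sigma_{uv}^2\le pR^2$. Averaging over $J$ gives
$$\frac{(s-1)\pi^\alpha}{4}\le2R+\frac{(s-1)p^{\varepsilon/2}}{\sqrt{p-1}}R\le4R.\qquad\square$$

**Remark 5.1.** *There is no conflict with the optimality statements in [5, 7]. They concern the worst pattern with a given $n^*_{\min}$, in the range $s\lesssim\sqrt{n^*_{\min}}/(\log p)^{3/2}$. Some condition such as Assumption 1.2 is necessary for our gain. If $n_0\ge\log p$ rows are complete and all others are empty, then $n^*_{\min}=n_0$, and Theorem 5.1 with $\rho=1$ gives the lower bound $s(\log p/n_0)^\alpha$.*

## 6. Conclusions

Under independent missingness and heavy tails, the number of joint observations per pair does not by itself determine how well a sparse covariance matrix can be estimated. Graded pilot estimators use information from the other variables. They attain the minimax rate (1.2), whose dependence on $s$ changes at $8/3$ moments, and they can beat every pairwise estimator by a polynomial factor.

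Several questions remain open. Logarithmic gaps persist in the two cases named in Corollary 5.1. For $m>8/3$ and $n\rho^2<s\log p<n$, our bounds need not match, although the spectral risk there is at least of order $\sqrt s$. We also do not know whether the improved rates can be attained in polynomial time.

## Appendix

We prove the exponential moment bounds used in Theorem 5.1.

**Lemma A.1.** *Fix $\varepsilon\in(0,1/2)$, let $p$ be large in terms of $\varepsilon$, and let $1\le q\le p^{1/2-\varepsilon}$. Let $a,a'\in\{0,1\}^p$ be i.i.d. vectors whose coordinates are independent with means at most $q/p$.*

*(i) If $T\in\mathbb R^{k\times p}$ and $\|T\|_2\le1$, then $\mathbb E\exp(\ell\|Ta\|_2^2/64)\le2^{1+k/2}$.*

*(ii) If $\|Q\|_2\le1$ and $0\le t\le\varepsilon\ell/16$, then $\mathbb E[\mathbf 1\{\|a'\|_1\le10q\}\exp(t\,a^TQa')]\le C$.*

*Proof.* Write $\bar a=a-\mathbb Ea$, and note that $\|\mathbb Ea\|_2^2\le q^2/p\le p^{-2\varepsilon}$. For every real $x$,
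$$\log\mathbb Ee^{x\bar a_u}\le\min\{(q/p)x^2e^{|x|},\ |x|\}\le4x^2/\ell.\tag{A.1}$$
For the last inequality, use the first bound when $|x|\le\ell/4$ and the second otherwise. This is a crude form of the Kearns–Saul inequality [18].

(i) Let $G\sim N(0,I_k)$ be independent of $a$. By (A.1),
$$\mathbb E\exp\Big(\frac\ell{32}\|T\bar a\|_2^2\Big)=\mathbb E\exp\Big(\frac{\sqrt\ell}4\langle G,T\bar a\rangle\Big)\le\mathbb Ee^{\|G\|_2^2/4}=2^{k/2}.$$
The assertion follows from $\|Ta\|_2^2\le2\|T\bar a\|_2^2+2p^{-2\varepsilon}$.

(ii) Put $y=Qa'$ and $U=\{u:|y_u|>16\}$. Use the first bound in (A.1) outside $U$, and the last bound on $U$. This gives
$$\log\mathbb E_ae^{t\langle a,y\rangle}\le t\langle\mathbb Ea,y\rangle+\frac qpt^2e^{16t}\|y\|_2^2+\frac{4t^2}{\ell}\|y_U\|_2^2.$$
If $\|a'\|_1\le10q$, the middle term is at most $10\ell^2p^{-\varepsilon}\le1$. The last term is at most $\ell\|y_U\|_2^2/256$. By the Cauchy–Schwarz inequality, it remains to bound two expectations.

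First, (A.1) gives
$$\log\mathbb Ee^{2t\langle Q^T\mathbb Ea,\,a'\rangle}\le(2t+16t^2/\ell)\,p^{-2\varepsilon}\le1.$$
Second, the definition of $U$ gives $\ell\|y_U\|_2^2/128\ge2\ell|U|$. Summing over the possible values $J$ of $U$ and using (i), we obtain
$$\mathbb Ee^{\ell\|y_U\|_2^2/128}\le\sum_{J\subseteq\{1,\dots,p\}}p^{-2|J|}\,\mathbb Ee^{\ell\|y_J\|_2^2/64}\le2\big(1+\sqrt2\,p^{-2}\big)^p\le C.\qquad\square$$
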